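# Level-Independent Convergence of Fast Subspace Descent Methods for Quasilinear Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast subspace descent (FASD) method of Chen, Hu and Wise converges linearly under a nonlinear strengthened Cauchy–Schwarz inequality. For multigrid decompositions of quasilinear energies, the constant in that inequality can grow in proportion to the number of levels. We replace the inequality by a weaker condition and verify it, uniformly in the number of levels, whenever the flux satisfies an entropy bound. This covers all isotropic $C^{1,1}$ integrands, and anisotropic integrands whose Hessian is Hölder continuous in a scale-invariant sense. Any dimension, systems, and measurable dependence on position are allowed. A counterexample shows that the exponent in the entropy bound is sharp.

## 1. Introduction

Many nonlinear elliptic problems are Euler equations of convex energies. A multigrid solver for such a problem should reduce the error by a fixed factor in each cycle, whatever the initial guess and however many levels are used. For linear problems this is classical [15, 19]. For Brandt's full approximation storage (FAS) scheme [3], the analyses of Hackbusch [9] and Reusken [17] proceed by linearization and are local.

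A global theory is due to Tai and Xu [18], who minimize the energy exactly over one subspace after another. Chen, Hu and Wise [4] extended it to FASD, where a cheap local energy supplies the search direction. With exact line search, their main theorem gives the energy contraction factor

$$\rho=\frac{C_A^2(C_S+L+L\kappa)^2}{C_A^2(C_S+L+L\kappa)^2+\mu^2}.\tag{1.1}$$

Here $\mu$ and $L$ are the convexity and Lipschitz constants, and $\kappa$ bounds the local condition numbers. The constants $C_A$ and $C_S$ come from a stable decomposition and a strengthened Cauchy–Schwarz inequality. The last hypothesis is verified in [4] for a two-level decomposition of a semilinear problem.

When the nonlinearity is in the principal part, this hypothesis is a real obstruction. For a simple energy on $J$ levels we prove $C_S\ge cJ$, so that (1.1) gives only $1-\rho=O(J^{-2})$.

Later work avoids $C_S$ by randomizing the order of the corrections, with replacement [5, 10] or, for coordinate descent, without replacement [13]. For deterministic sweeps, Park [16] identified the exact contraction factor of a quadratic energy plus a nonsmooth convex term. For quadratic energies, Griebel and Oswald [8] had already removed the hypothesis at the price of a logarithm. None of these results gives a level-independent factor for a deterministic V-cycle on a quasilinear problem, and we know of no other proof of one.

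This paper contains three results.

1. The convergence theorems of [4] hold under a weaker hypothesis, *path stability*. In the line search variants $\kappa$ improves to at most $\sqrt\kappa$ (Corollary 3.4).
2. For energies $\int\Phi(x,\nabla v)$, multilevel FASD contracts at a rate independent of $J$ and of the initial guess if $\int_0^1\sqrt{H(\varepsilon)}\,d\varepsilon<\infty$, where $H$ is an entropy of the flux $D_\xi\Phi$ (Theorem 5.4). No elliptic regularity and no smallness of the nonlinearity are needed.
3. Every Lipschitz flux has $H(\varepsilon)\le C\varepsilon^{-2}\log(2/\varepsilon)$, and any power gain over $\varepsilon^{-2}$ suffices in (2). Without a gain the conclusion is false, even for $L/\mu$ close to one (Theorem 6.3).

The main tool is a nonlinear martingale inequality. For a linear flux it reduces to the classical bound for a paraproduct with bounded symbol, so the new content is the nonlinear case. Its proof combines Neyman's entropy bound for martingales of probabilities [14], Dudley's chaining [6], and stopping times of the kind used for Lépingle's inequality [12].

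As in [4], every correction uses the gradient of the finest-level energy. We do not treat the recursive FAS cycle that also approximates this gradient.

Section 2 lists the assumptions, and Section 3 proves the abstract theorem. Section 4 contains the martingale inequality, which Section 5 applies to multigrid. Examples and counterexamples are in Section 6.

## 2. Problem and Assumptions

Let $E$ be a Fréchet differentiable energy on a Hilbert space $\mathcal V$. Fix an initial guess $u^0$ that is not a minimizer, and set $\mathcal B=\{v:E(v)\le E(u^0)\}$.

### 2.1. Assumptions on the Energy

We use the conditions of [4].

- **(E1)** $\langle E'(w)-E'(v),w-v\rangle\ge\mu\|w-v\|_{\mathcal V}^2$ for all $v,w\in\mathcal V$, with $\mu>0$.
- **(E2)** $\|E'(w)-E'(v)\|_{\mathcal V'}\le L\|w-v\|_{\mathcal V}$ for all $v,w\in\mathcal B$.

Then $\mathcal B$ is convex, $E$ has a unique minimizer $u$, and [4, §2]

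$$\frac\mu2\|v-u\|_{\mathcal V}^2\le E(v)-E(u)\le\frac1{2\mu}\|E'(v)\|_{\mathcal V'}^2.\tag{2.1}$$

For iterates $u^k$ we write $d_k=E(u^k)-E(u)$.

### 2.2. Assumptions on the Space Decomposition

Let $\mathcal V=\mathcal V_1+\dots+\mathcal V_N$ with closed subspaces. For $g\in\mathcal V'$, let $\|g\|_i$ be the norm of its restriction to $\mathcal V_i$. The two hypotheses of [4] are as follows.

- **(SS1)** Each $w\in\mathcal V$ is a sum of $w_i\in\mathcal V_i$ with $\sum\|w_i\|_{\mathcal V}^2\le C_A^2\|w\|_{\mathcal V}^2$.
- **(SS2)** If $y_i,z_i\in\mathcal V_i$ and $w_{ij},\,w_{ij}+y_j\in\mathcal B$, then
$$\sum_{i<j}\langle E'(w_{ij}+y_j)-E'(w_{ij}),z_i\rangle\le C_S\Big(\sum\|y_i\|_{\mathcal V}^2\Big)^{1/2}\Big(\sum\|z_i\|_{\mathcal V}^2\Big)^{1/2}.$$

The base points in (SS2) are unrelated to one another, which prevents cancellation between the terms. We shall only need base points along a *path*, meaning a sequence $v_0,\dots,v_N\in\mathcal B$ with $e_i:=v_i-v_{i-1}\in\mathcal V_i$.

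- **(PS)** (Path stability.) Every path has an endpoint $v_*\in\{v_0,v_N\}$ such that
$$\sum_i\|E'(v_i)-E'(v_*)\|_i^2\le C_P^2\sum_i\|e_i\|_{\mathcal V}^2 .$$

Taking $w_{ij}=v_{j-1}$, $y_j=e_j$ and $v_*=v_N$ shows that (SS2) implies (PS) with $C_P\le C_S$.

Each subspace carries a projection $Q_i:\mathcal V\to\mathcal V_i$ and a differentiable local energy $E_i$.

- **(E3)** $E_i$ is strongly convex on $\mathcal V_i$ with constant $\mu_i$. Put $\underline\mu=\min\mu_i$.
- **(E4)** For each $v\in\mathcal B$, the derivative $E_i'$ is $L_i$-Lipschitz on the closed ball of $\mathcal V_i$ with center $Q_iv$ and radius $(L/\underline\mu)\sqrt{2d_0/\mu}$.

These balls lie in the set on which [4] assumes Lipschitz continuity. Put $\kappa=\max L_i/\mu_i$ and $\overline L=\max L_i$.

## 3. Fast Subspace Descent under Path Stability

### 3.1. Algorithm Definition

One FASD sweep starts from $v_0=u^k$. For $i=1,\dots,N$ it sets $\xi_i=Q_iv_{i-1}$, solves

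$$E_i'(\xi_i+s_i)-E_i'(\xi_i)=-E'(v_{i-1})\quad\text{in }\mathcal V_i'\tag{3.1}$$

for $s_i\in\mathcal V_i$, and updates $v_i=v_{i-1}+\alpha_is_i$. The result is $u^{k+1}=v_N$. Steps with $s_i=0$ are skipped. We consider four step rules, with associated constants $a$ and $b$.

| Rule | Step $\alpha_i$ | $a$ | $b$ |
|---|---|---|---|
| (A) | exact line search | $\mu$ | $L+\sqrt{\mu L\kappa}$ |
| (B) | $-\langle E'(v_{i-1}),s_i\rangle/(L\Vert s_i\Vert_{\mathcal V}^2)$ | $L$ | $L+L\sqrt\kappa$ |
| (C) | fixed $\omega\in(0,2\underline\mu/L)$ | $2\underline\mu/\omega-L$ | $L+\sqrt{2\underline\mu\overline L}/\omega$ |
| (D) | $1$ | $\mu-2\epsilon$ | $\epsilon$ |

Rules (A), (B) and (D) are those of [4, §§4–6]. Rule (D) is FAS, and for it (E3)–(E4) are replaced by the approximation property of [4]:

- **(AP)** $E$ and $E_i$ are twice differentiable. For some $0<\epsilon<\mu/2$, the bilinear form $E''(w+z)-E_i''(Q_iw+z)$ has norm at most $\epsilon$ on $\mathcal V_i$, for all $w\in\mathcal B$ and $z\in\mathcal V_i$.

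### 3.2. Lower bound

**Lemma 3.1.** *Assume (E1)–(E4), and let $v_{i-1}\in\mathcal B$ and $g=E'(v_{i-1})$. Then $-\langle g,s_i\rangle\ge\mu_i\|s_i\|_{\mathcal V}^2$, and*

$$-\langle g,s_i\rangle\ge\frac{\mu_i}2\|s_i\|_{\mathcal V}^2+\frac{\|g\|_i^2}{2L_i}\ge\kappa^{-1/2}\|g\|_i\|s_i\|_{\mathcal V}.$$

*Proof.* Testing (3.1) with $s_i$ gives the first claim. Next, $s_i$ minimizes
$$G(w)=E_i(\xi_i+w)-E_i(\xi_i)-\langle E_i'(\xi_i)-g,w\rangle .$$
Let $\hat g\in\mathcal V_i$ represent the restriction of $g$. By (E2) and (2.1), $\xi_i-\hat g/L_i$ lies in the ball of (E4). Hence
$$\langle g,s_i\rangle+\frac{\mu_i}2\|s_i\|_{\mathcal V}^2\le G(s_i)\le G(-\hat g/L_i)\le-\frac{\|g\|_i^2}{2L_i}.$$
The arithmetic–geometric mean inequality completes the proof. ∎

**Theorem 3.2.** *Assume (E1)–(E2) and the hypotheses of the chosen rule. Then all $v_i$ lie in $\mathcal B$, and $\delta_i:=E(v_{i-1})-E(v_i)$ satisfies*

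$$\delta_i\ge\frac a2\|e_i\|_{\mathcal V}^2,\qquad\|E'(v_i)\|_i\le b\sqrt{2\delta_i/a}.\tag{3.2}$$

*Proof.* Suppose inductively that $v_{i-1}\in\mathcal B$. Write $s=s_i\neq0$, $g=E'(v_{i-1})$ and $\sigma=-\langle g,s\rangle$.

Consider first (A)–(C). There is $\bar\alpha>0$ with $E(v_{i-1}+\bar\alpha s)=E(v_{i-1})$. The segment up to that point lies in $\mathcal B$, so
$$E(v_{i-1})-E(v_{i-1}+\alpha s)\ge\alpha\sigma-\tfrac L2\alpha^2\|s\|_{\mathcal V}^2,\qquad0\le\alpha\le\bar\alpha.$$
Setting $\alpha=\bar\alpha$ gives $\bar\alpha\ge2\sigma/(L\|s\|_{\mathcal V}^2)$. Thus the estimate applies to the steps (B) and (C).

For (B), it gives
$$\delta_i\ge\frac{\sigma^2}{2L\|s\|_{\mathcal V}^2}=\frac L2\|e_i\|_{\mathcal V}^2,$$
and Lemma 3.1 gives $\delta_i\ge\|g\|_i^2/(2L\kappa)$.

Rule (A) decreases the energy at least as much, so the last bound persists. Moreover $\langle E'(v_i),e_i\rangle=0$ and (E1) give $\delta_i\ge\frac\mu2\|e_i\|_{\mathcal V}^2$.

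For (C), put $\vartheta=1-\omega L/(2\underline\mu)$. Then $\delta_i\ge\omega\vartheta\sigma$, and Lemma 3.1 bounds this below by both $\frac a2\|e_i\|_{\mathcal V}^2$ and $\omega\vartheta\|g\|_i^2/(2\overline L)$.

In all three cases, the second part of (3.2) follows from $\|E'(v_i)\|_i\le\|g\|_i+L\|e_i\|_{\mathcal V}$.

For (D) we argue as in [4, §6]. By (3.1), (AP) and the mean value inequality, $\|E'(v_i)\|_i\le\epsilon\|e_i\|_{\mathcal V}$. Then (E1) gives $\delta_i\ge(\mu/2-\epsilon)\|e_i\|_{\mathcal V}^2$. ∎

### 3.3. Upper bound

**Theorem 3.3.** *Assume in addition (SS1), and that (PS) holds for the path generated by the sweep. Then*
$$d_{k+1}\le\frac{C_A^2(C_P+b)^2}{a\mu}\,(d_k-d_{k+1}).$$

*Proof.* By (SS1), the triangle inequality, (PS) and (3.2),
$$\|E'(v_*)\|_{\mathcal V'}\le C_A\Big(\sum_i\|E'(v_*)\|_i^2\Big)^{1/2}\le C_A(C_P+b)\sqrt{2(d_k-d_{k+1})/a}.$$
For either endpoint, $d_{k+1}\le E(v_*)-E(u)$. Now apply (2.1). ∎

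### 3.4. Convergence

**Corollary 3.4.** *Under these assumptions,*
$$d_{k+1}\le\rho\,d_k,\qquad\rho=\frac{C_A^2(C_P+b)^2}{C_A^2(C_P+b)^2+a\mu}.$$

Since $C_P\le C_S$, and $b\le L+L\kappa$ for (A) and (B), this contains (1.1) and its two companions in [4]. It remains to bound $C_P$ where $C_S$ is unbounded.

## 4. A Nonlinear Martingale Inequality

From now on $\|\cdot\|$ is the $L^2(\Omega)$ norm on a bounded domain $\Omega$. Let $\mathbb M$ be a Euclidean space of dimension $m$ with closed unit ball $\mathbb B$.

### 4.1. Entropy of a flux

A *flux* is a map $\mathcal A:\Omega\times\mathbb M\to\mathbb M$ that is measurable in $x$ and $L$-Lipschitz in its second argument. Its *blow-ups* are the functions
$$\mathbb B\ni\zeta\mapsto\frac{\mathcal A(x,y+t\zeta)-\mathcal A(x,y)}{Lt},\qquad x\in\Omega,\ y\in\mathbb M,\ t>0.$$
They form a set $\mathcal K$ of 1-Lipschitz maps vanishing at $0$.

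**Definition 4.1.** An *$\varepsilon$-code* consists of a radius $r\in(0,1]$, a global label $\gamma:\mathcal K\to\{1,\dots,N_0\}$, and a local label $\gamma_c:\mathcal K\to\{1,\dots,N_1\}$ for each $c\in\mathbb B$. We require that two members of $\mathcal K$ with the same $\gamma$ and the same $\gamma_c$ differ by at most $\varepsilon$ on $\{\zeta\in\mathbb B:|\zeta-c|\le r\}$. The *cost* of the code is
$$\log N_0+r^{-2}\log N_1 .$$
Let $H(\varepsilon)$ be the infimum of the costs of all $\varepsilon$-codes.

Codes with $N_1=1$ give the usual metric entropy. The weight $r^{-2}$ reflects the fact that a martingale makes about $r^{-2}$ moves of size $r$ before leaving $\mathbb B$. Our hypothesis on the flux is the following.

- **(EN)** $\displaystyle\mathcal D:=\int_0^1\sqrt{H(\varepsilon)}\,d\varepsilon<\infty$.

### 4.2. The inequality

Let $\mathcal T_0,\dots,\mathcal T_J$ be successively finer finite partitions of $\Omega$ into sets of positive measure. Let $\Pi_\ell$ denote averaging over the members of $\mathcal T_\ell$.

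**Theorem 4.2.** *Let $y:\Omega\to\mathbb M$ be measurable, and put $F(x,\xi)=\mathcal A(x,y(x)+\xi)-\mathcal A(x,y(x))$. For $M\in L^2(\Omega;\mathbb M)$ and $M_\ell=\Pi_\ell M$,*
$$\Big(\sum_{\ell=0}^{J-1}\big\|(\Pi_{\ell+1}-\Pi_\ell)F(\cdot,M_\ell)\big\|^2\Big)^{1/2}\le63\,L\,\mathcal D\,\|M\|.$$

*Proof.* Assume $L=1$ and $M\ne0$. Only the finitely many values $\xi$ taken by the $M_\ell$ enter the left side. Partition $\Omega$ into finitely many measurable sets on which these functions $F(\cdot,\xi)$ have arbitrarily small oscillation, and freeze $x$ on each set. We may thus assume that $x\mapsto F(x,\cdot)$ is a simple function, so all labels below are measurable.

*Step 1: approximation.* Put $\tau=\|M\|/|\Omega|^{1/2}$. Let $R_\ell$ be the least of the numbers $\tau,2\tau,4\tau,\dots$ that is at least $\max_{j\le\ell}|M_j|$. Doob's maximal inequality gives

$$\|R_J\|^2\le\tau^2|\Omega|+4\big\|\max_j|M_j|\big\|^2\le17\|M\|^2.\tag{4.1}$$

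The function $f_\ell(x)=F(x,R_\ell(x)\,\cdot\,)/R_\ell(x)$ belongs to $\mathcal K$.

For each $k\ge1$ fix a $2^{-k}$-code, with radius $r_k$ and cost $H_k$. Define centers by $c_0^k=M_0$ and
$$c_\ell^k=\begin{cases}M_\ell&\text{if }R_\ell>R_{\ell-1}\text{ or }|M_\ell-c_{\ell-1}^k|>r_kR_\ell,\\c_{\ell-1}^k&\text{otherwise.}\end{cases}$$
Both $R_\ell$ and $c_\ell^k$ are constant on each $T\in\mathcal T_\ell$. They satisfy $|c_\ell^k|\le R_\ell$ and $|M_\ell-c_\ell^k|\le r_kR_\ell$.

At every point, one of $M_\ell-c_\ell^k$ and $c_\ell^k-c_{\ell-1}^k$ vanishes. Together with the orthogonality of martingale increments, this gives
$$\|M_\ell-c_\ell^k\|^2+\|c_\ell^k-c_{\ell-1}^k\|^2=\|M_{\ell-1}-c_{\ell-1}^k\|^2+\|M_\ell-M_{\ell-1}\|^2 .$$
Summing over $\ell$ yields

$$\sum_{\ell\ge1}\|c_\ell^k-c_{\ell-1}^k\|^2\le\|M\|^2.\tag{4.2}$$

Let $Z_\ell^k(x)$ be the pair formed by the global label of $f_\ell(x)$ and its local label at $c_\ell^k(x)/R_\ell(x)$. Put $X_\ell=F(\cdot,M_\ell)$, and let $X_\ell^k$ be its average over the sets $T\cap\{Z_\ell^k=z\}$, $T\in\mathcal T_\ell$. By Definition 4.1,
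$$|X_\ell-X_\ell^k|\le2^{-k}R_\ell\quad\text{a.e.}$$
This also holds for $k=0$ if we take $X_\ell^0=0$, no labels, and $H_0=0$.

*Step 2: Pinsker's inequality.* For a finite-valued function $W$, let $p_T$ be its distribution on $T$. Let $\mathsf h_\ell(W)$ be the function that equals the Shannon entropy of $p_T$ on each $T\in\mathcal T_\ell$.

Suppose that on $T\in\mathcal T_\ell$ the map $U$ is a function of $W$ bounded by $\beta$. On each child $T'\in\mathcal T_{\ell+1}$ of $T$,
$$|(\Pi_{\ell+1}-\Pi_\ell)U|^2\le\beta^2\|p_{T'}-p_T\|_1^2\le2\beta^2\,\mathrm{KL}(p_{T'}\,|\,p_T).$$
Since $|T|p_T=\sum_{T'}|T'|p_{T'}$, summation over the children gives
$$\int_T|(\Pi_{\ell+1}-\Pi_\ell)U|^2\le2\beta^2\int_T\big(\mathsf h_\ell(W)-\mathsf h_{\ell+1}(W)\big).$$

Fix $k\ge1$. Apply this with $U_\ell=X_\ell^k-X_\ell^{k-1}$, $W_\ell=(Z_\ell^k,Z_\ell^{k-1})$ and $\beta=3\cdot2^{-k}R_\ell$. Regroup the sum over $\ell$ and drop its last, nonpositive, term. We obtain

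$$\sum_{\ell=0}^{J-1}\|(\Pi_{\ell+1}-\Pi_\ell)U_\ell\|^2\le18\cdot4^{-k}\sum_{\ell=0}^{J-1}\int_\Omega I_\ell,\tag{4.3}$$

where $I_0=R_0^2\,\mathsf h_0(W_0)$ and $I_\ell=R_\ell^2\,\mathsf h_\ell(W_\ell)-R_{\ell-1}^2\,\mathsf h_\ell(W_{\ell-1})$.

*Step 3: the cost of changing labels.* Let $T\in\mathcal T_\ell$. If $\ell=0$, or if $R_\ell>R_{\ell-1}$ on $T$, counting labels gives $I_\ell\le R_\ell^2(H_k+H_{k-1})$. At each point, the values $R_\ell^2$ at these indices sum to at most $\frac43R_J^2$.

Otherwise $f_\ell=f_{\ell-1}$ on $T$. Then $W_\ell$ differs from $W_{\ell-1}$ only in the local labels whose centers have moved. A move for code $j$ has length greater than $r_jR_\ell$. By subadditivity, it increases the entropy by at most the logarithm of the number of local labels, which is at most $r_j^2H_j$. Hence
$$I_\ell\le\sum_{j\in\{k-1,k\},\ j\ge1}H_j\,|c_\ell^j-c_{\ell-1}^j|^2\quad\text{on }T.$$
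Combining both cases with (4.1) and (4.2),
$$\sum_\ell\int_\Omega I_\ell\le\Big(\frac43\cdot17+1\Big)(H_k+H_{k-1})\|M\|^2\le24(H_k+H_{k-1})\|M\|^2.$$

*Step 4: chaining.* We have $X_\ell=\sum_{k\ge1}(X_\ell^k-X_\ell^{k-1})$ in $L^2$. By (4.3) and Minkowski's inequality, the left side in the theorem is at most
$$21\sum_{k\ge1}2^{-k}\big(\sqrt{H_k}+\sqrt{H_{k-1}}\big)\|M\|=\frac{63}2\sum_{k\ge1}2^{-k}\sqrt{H_k}\,\|M\|.$$
Take the infimum over the codes. Since $H$ is nonincreasing, $\sum_k2^{-k}\sqrt{H(2^{-k})}\le2\mathcal D$. ∎

## 5. Multilevel FASD for Quasilinear Energies

### 5.1. The multilevel decomposition

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope. Let $\mathcal T_0,\dots,\mathcal T_J$ be nested conforming simplicial meshes, uniformly shape regular, with element diameters comparable to $h_\ell=2^{-\ell}$. Let $\mathcal S_\ell\subset H_0^1(\Omega;\mathbb R^n)$ be the space of continuous piecewise linear functions on $\mathcal T_\ell$. We use the norm $\|v\|_{\mathcal V}=\|\nabla v\|$ and take $\mathbb M=\mathbb R^{n\times d}$.

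The space $\mathcal V=\sum\mathcal V_i$ is built from subspaces satisfying the following condition.

- **(ML)** Each $\mathcal V_i$ lies in some $\mathcal S_{\ell(i)}$. Its functions are supported in a patch $\Omega_i$, a union of elements of $\mathcal T_{\ell(i)}$ of diameter at most $\nu h_{\ell(i)}$. Each element lies in at most $\nu$ patches of its own level. The map $i\mapsto\ell(i)$ is monotone.

This allows point and block smoothers, repeated smoothing, a coarse solve, and both sweep directions. Below, $C$ and $c$ are positive constants depending only on $\Omega$, $n$, $\nu$ and the mesh constants.

We consider

$$E(v)=\int_\Omega\Phi(x,\nabla v)\,dx-\langle f,v\rangle,\tag{5.1}$$

where $\mathcal A=D_\xi\Phi$ is a flux, $\Phi(\cdot,0)\in L^1$ and $\mathcal A(\cdot,0)\in L^2$. Then (E2) holds on all of $\mathcal V$.

Identify $\sigma\in L^2(\Omega;\mathbb M)$ with the functional $w\mapsto(\sigma,\nabla w)$, and define the seminorm
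$$|\sigma|_\ell=\Big(\sum_{\ell(i)=\ell}\|\sigma\|_i^2\Big)^{1/2}.$$
Clearly $|\sigma|_\ell=|\Pi_\ell\sigma|_\ell$. Also $\|\sigma\|_i\le\|\sigma\|_{L^2(\Omega_i)}$, so $|\sigma|_\ell\le\sqrt\nu\,\|\sigma\|$. The next lemma is the usual strip argument of linear multigrid theory [19].

**Lemma 5.1.** *If $\sigma$ is piecewise constant on $\mathcal T_k$ and $k\le\ell$, then $|\sigma|_\ell\le C2^{-(\ell-k)/2}\|\sigma\|$. Consequently, if $\sigma_\ell$ is piecewise constant on $\mathcal T_\ell$ for each $\ell$, and $\sigma_{-1}=0$, then*

$$\sum_\ell|\sigma_\ell|_\ell^2\le C\sum_\ell\|\sigma_\ell-\sigma_{\ell-1}\|^2.\tag{5.2}$$

*Proof.* If $\Omega_i$ lies in one element of $\mathcal T_k$, then $\|\sigma\|_i=0$, because $\int\nabla w=0$ for $w\in\mathcal V_i$. All other patches of level $\ell$ lie within distance $\nu h_\ell$ of the element boundaries of $\mathcal T_k$. This strip fills a fraction at most $C2^{k-\ell}$ of each element, which proves the first claim. For (5.2), write $\sigma_\ell=\sum_{k\le\ell}(\sigma_k-\sigma_{k-1})$ and apply Young's convolution inequality. ∎

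### 5.2. Verification of path stability

We first show that accumulated coarse corrections nearly form a martingale.

**Lemma 5.2.** *Let $z_i\in\mathcal V_i$. Put $G_\ell=\sum_{\ell(i)\le\ell}\nabla z_i$, $M=G_J$ and $\eta^2=\sum_i\|\nabla z_i\|^2$. Then*
$$\|M\|^2+\sum_\ell\|G_\ell-\Pi_\ell M\|^2\le C\eta^2.$$

*Proof.* Put $g_\ell=\sum_{\ell(i)=\ell}\nabla z_i$ and $\eta_\ell^2=\sum_{\ell(i)=\ell}\|\nabla z_i\|^2$. Since $|(\sigma,g_\ell)|\le|\sigma|_\ell\,\eta_\ell$, Lemma 5.1 and duality give
$$\|\Pi_kg_\ell\|\le C2^{-(\ell-k)/2}\eta_\ell,\qquad k\le\ell.$$
Moreover,
$$\Pi_kM-G_k=\sum_{\ell>k}\Pi_kg_\ell,\qquad\|M\|^2\le2\sum_{k\le\ell}|(\Pi_kg_k,\Pi_kg_\ell)|.$$
Young's convolution inequality bounds both expressions. ∎

**Theorem 5.3.** *Under (ML) and (EN), the energy (5.1) satisfies (PS) with $C_P\le CL(1+\mathcal D)$.*

*Proof.* For a coarse-to-fine sweep take $v_*=v_0$ and $z_i=e_i$. For a fine-to-coarse sweep take $v_*=v_N$ and $z_i=-e_i$. Use the notation of Lemma 5.2.

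In both cases, if $\ell=\ell(i)$, then $\nabla(v_i-v_*)$ equals $G_\ell$ minus some of the terms $\nabla z_j$ of level $\ell$. Therefore
$$|\nabla(v_i-v_*)-M_\ell|\le q_\ell:=|G_\ell-M_\ell|+\sum_{\ell(j)=\ell}|\nabla z_j|.$$
By Lemma 5.2 and finite overlap, $\sum_\ell\|q_\ell\|^2\le C\eta^2$.

Define $F$ as in Theorem 4.2 with $y=\nabla v_*$, and put $X_\ell=F(\cdot,M_\ell)$. The functional $E'(v_i)-E'(v_*)$ is represented by $F(\cdot,\nabla(v_i-v_*))$, which differs from $X_\ell$ by at most $Lq_\ell$ pointwise. With $\sigma_\ell=\Pi_\ell X_\ell$, it follows that
$$\sum_i\|E'(v_i)-E'(v_*)\|_i^2\le2\sum_\ell|\sigma_\ell|_\ell^2+CL^2\eta^2 .$$

Now $\|\sigma_0\|\le L\|M\|$, and
$$\sigma_{\ell+1}-\sigma_\ell=\Pi_{\ell+1}(X_{\ell+1}-X_\ell)+(\Pi_{\ell+1}-\Pi_\ell)X_\ell.$$
The squared norms of the first terms sum to at most $L^2\sum\|M_{\ell+1}-M_\ell\|^2\le L^2\|M\|^2$. Those of the second terms sum to at most $(63L\mathcal D)^2\|M\|^2$, by Theorem 4.2. Estimate (5.2) and Lemma 5.2 finish the proof. ∎

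### 5.3. Convergence

Corollary 3.4 and Theorem 5.3 give the main result.

**Theorem 5.4.** *Let the energy (5.1) satisfy (E1) and (EN), and let the decomposition satisfy (ML) and (SS1). Use any of the rules (A)–(D), with its hypotheses on the local energies. Then, for every $f$ and every $u^0$,*
$$E(u^{k+1})-E(u)\le\frac{\Gamma}{1+\Gamma}\big(E(u^k)-E(u)\big),\qquad\Gamma=\frac{C_A^2\big(CL(1+\mathcal D)+b\big)^2}{a\mu},$$
*where $C$ is independent of $J$.*

In the *nodal decomposition*, the subspaces are $\mathbb R^n\psi$, where $\psi$ runs over the interior hat functions of all levels. For uniform refinement of a fixed coarse mesh, (SS1) then holds with $C_A$ independent of $J$ [2, 15].

With $E_i(w)=\frac12\|\nabla w\|^2$, rule (B) therefore gives
$$1-\rho\ge c\,(1+\mathcal D)^{-2}\mu/L,$$
and rule (A) gives the same with $(\mu/L)^2$. For $n=1$, rule (A) is multigrid with nonlinear Gauss–Seidel smoothing. Further descent steps only lower the energy, so the bounds also cover symmetric V-cycles.

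**Remark 5.5.** The endpoint $v_*$ depends only on the sweep direction. Path stability constants therefore add, and $\Phi$ may be a finite sum of integrands satisfying (EN).

One may also add the term $\frac1p\|v\|_{L^p}^p$ from the model problem of [4]. Let $n=1$, $2\le p<\infty$ and $H_0^1\subset L^p$, and use the nodal decomposition. For $w_i\in\mathcal V_i$ put $e^*=\sum|e_i|$ and $w^*=\sum|w_i|$. Then
$$\sum_i\big(|v_i|^{p-2}v_i-|v_*|^{p-2}v_*,\,w_i\big)\le(p-1)\int_\Omega(|v_*|+e^*)^{p-2}e^*w^*.$$
Since $|e_i|,|w_i|\in\mathcal V_i$, Lemma 5.2 and the Hölder and Sobolev inequalities show that this term adds at most $C_p(\|\nabla v_*\|+\eta)^{p-2}$ to $C_P$. Along the iteration, $v_*\in\mathcal B$ and $\eta^2\le2d_0/a$. The rate now depends on $\mathcal B$, but still not on $J$.

## 6. Applications and Counterexamples

### 6.1. Model Nonlinear Problems

**Proposition 6.1.** *The following bounds hold for $0<\varepsilon\le1$, with $C$ depending only on $m$ and $\alpha$.*

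*(a) Every flux satisfies $H(\varepsilon)\le C\varepsilon^{-2}\log(2/\varepsilon)$.*

*(b) Let $\Phi(x,\xi)=\varphi(x,|B(x)\xi|)$, where $B(x)$ is a linear map of $\mathbb M$ with norm at most one. Suppose that $\partial_t\varphi(x,\cdot)$ is $L$-Lipschitz and vanishes at $0$. Then $H(\varepsilon)\le C/\varepsilon$.*

*(c) Let the flux $\mathcal A(x,\cdot)$ be $C^1$ away from $0$. Suppose that, for some $\alpha\in(0,1]$,*
$$|D_\xi\mathcal A(x,\xi)-D_\xi\mathcal A(x,\xi')|\le L\Big(\frac{|\xi-\xi'|}{|\xi|}\Big)^\alpha\quad\text{whenever }|\xi-\xi'|\le\tfrac12|\xi|.$$
*Then $H(\varepsilon)\le C\varepsilon^{-2+\delta}\log(2/\varepsilon)$, with $\delta=\alpha/(m(1+\alpha))$.*

*In particular, (EN) holds in cases (b) and (c).*

Case (b) and Remark 5.5 cover two-dimensional magnetostatics with a Lipschitz, strongly monotone material law. They also cover Hencky elasticity, where (E1) follows from Korn's inequality. Kinks in the material law are allowed.

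*Proof.* To *record* a quantity means to specify its cell in a fixed partition of its range into sets of diameter at most $\varepsilon$. By monotonicity and rescaling of $\varepsilon$, it suffices to construct $C\varepsilon$-codes for small $\varepsilon$. We fix one representation of each $f\in\mathcal K$.

(a) Take $N_0=1$ and $r=\varepsilon$, and let the local label record $f(c)$.

(b) After rescaling, a blow-up has the form
$$f(\zeta)=B^\top[\mathbf b(y+B\zeta)-\mathbf b(y)],\qquad\mathbf b(z)=\beta(|z|)\,z/|z|,$$
where $\beta$ is 1-Lipschitz and $\beta(0)=0$. Put $t=|y|$ and $\lambda=\beta(t)/t$, with $\lambda=0$ if $t=0$. Define $\psi(s)=\beta(t+s)-\lambda(t+s)$ for $s\ge-t$, and $\psi(s)=0$ otherwise. Then $\psi$ is 2-Lipschitz and vanishes at $0$ and $-t$. With $z=y+B\zeta$,
$$f(\zeta)=\lambda B^\top B\zeta+\psi(|z|-t)\,B^\top z/|z|.$$

Use only a global label. It records $B$, $\lambda$, and $\psi|_{[-1,1]}$ in the uniform norm. It also records $y$ if $t\le2/\varepsilon$, and $y/t$ otherwise, and it indicates which case occurs. Uniformly Lipschitz functions on an interval that vanish at a given point need $e^{C/\varepsilon}$ cells [11], so $\log N_0\le C/\varepsilon$.

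Two functions with the same label differ by $O(\varepsilon)$. For $t\le2/\varepsilon$, this follows from
$$|\psi(|z|-t)|\le2|z|,\qquad|z|\,\big|z/|z|-\tilde z/|\tilde z|\big|\le2|z-\tilde z|.$$
For $t>2/\varepsilon$, it follows from $|z|-t=(y/t)\cdot B\zeta+O(\varepsilon)$ and $z/|z|=y/t+O(\varepsilon)$.

(c) The hypothesis is scale invariant. Hence $f(\zeta)=G(y+\zeta)-G(y)$, where $G$ satisfies it with $L=1$. Put
$$\varrho=\varepsilon^{1-1/(2m)},\qquad r=\varepsilon(\varrho/\varepsilon)^{\alpha/(1+\alpha)}.$$
Then $r(r/\varrho)^\alpha=\varepsilon$ and $r^{-2}=\varepsilon^{-2+\delta}$. For small $\varepsilon$ we also have $r\le\varrho/2$.

Choose a point $z$ in a fixed $\varrho$-net of $\mathbb B$ such that all points of $\mathbb B$ within $2\varrho$ of $-y$ lie within $5\varrho$ of $z$. The global label specifies $z$. It also records $f$ on a fixed $\varepsilon$-net of $\{\zeta\in\mathbb B:|\zeta-z|\le5\varrho\}$. That net has at most $C(\varrho/\varepsilon)^m$ points, so $\log N_0\le C\varepsilon^{-1/2}\log(2/\varepsilon)$.

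If $|c+y|<\varrho$, the local label at $c$ is a special symbol. In that case the global label determines $f$ up to $3\varepsilon$ within distance $r$ of $c$. Otherwise the local label records $f(c)$ and $DG(y+c)$. The Taylor remainder within distance $r$ is then at most $r(r/\varrho)^\alpha=\varepsilon$. This is a $4\varepsilon$-code with $\log N_1\le C\log(2/\varepsilon)$, which gives the stated cost. ∎

### 6.2. Growth of the Strengthened Cauchy–Schwarz Constant

Let $n=1$, $f=0$, and
$$\Phi(\xi)=\tfrac12|\xi|^2+\tfrac16\xi_1|\xi|.$$
The flux is $\xi+\mathcal R(\xi)$, where $\mathcal R$ is even and positively 1-homogeneous. It satisfies $|D\mathcal R|\le\frac12$, and its first component is at least $|\xi|/6$. Thus (E1) holds, and Proposition 6.1(c) applies for a suitable $L$. Theorem 5.4 gives a level-independent rate, but (1.1) cannot.

**Proposition 6.2.** *For this energy and the nodal decomposition, in any dimension and either sweep direction, $C_S\ge cJ$ for all large $J$.*

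*Proof.* The set $\mathcal B$ is a neighborhood of $0$, so by homogeneity (SS2) extends to all base points. Take $y_i=z_i=h_{\ell(i)}\psi_i$, where $\psi_i$ is the hat function spanning $\mathcal V_i$. Then $\sum\|\nabla y_i\|^2\le CJ$. The linear part of the flux contributes
$$\sum_{i<j}(\nabla y_j,\nabla y_i)\ge-\tfrac12\sum_i\|\nabla y_i\|^2\ge-CJ.$$

The remaining part of the term $(i,j)$, with base point $w$, is
$$t_{ij}(w)=\big(\mathcal R(\nabla w+\nabla y_j)-\mathcal R(\nabla w),\nabla y_i\big).$$
Evenness gives $t_{ij}(-w-y_j)=-t_{ij}(w)$, so $\sup_wt_{ij}=\sup_w|t_{ij}|$. Also $t_{ij}(0)=(\mathcal R(\nabla y_j),\nabla y_i)$. By the symmetry of $D\mathcal R$ and Euler's identity,
$$t_{ij}(sy_i)\to(\mathcal R(\nabla y_i),\nabla y_j)\qquad(s\to\infty).$$
Thus every unordered pair $\{p,q\}$ can be made to contribute $|(\mathcal R(\nabla y_p),\nabla y_q)|$, up to an arbitrarily small loss.

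Let $y_p$ have level $\ell$ and be supported in an element $T\in\mathcal T_k$, $k<\ell$, whose vertices are all interior. Let $q$ run over the level-$k$ hat functions at those vertices. By shape regularity, these pairs contribute at least
$$c\Big|\int\mathcal R(\nabla y_p)\Big|\ge ch_\ell^d .$$
If $k$ and $\ell-k$ exceed a fixed constant, there are at least $ch_\ell^{-d}$ such indices $p$. Summing over $k$ and $\ell$, (SS2) yields $cJ^2-CJ\le C\,C_SJ$. ∎

### 6.3. Sharpness of the Entropy Exponent

Let $\Omega=(0,1)$ and $n=5$, and let $\mathcal T_\ell$ consist of the dyadic intervals of length $2^{-\ell}$. Use the subspaces $\mathbb R^5\psi$, where $\psi$ runs over the hat functions of the nodes that are new on each level, from coarse to fine. The derivatives of these hats are Haar functions. Hence (ML) holds and $C_A=1$. Take $E_i(w)=\frac12\|w'\|^2$.

**Theorem 6.3.** *Let $\theta\in(0,1)$ and $J=5\cdot2^K$, with $K$ sufficiently large. There is an energy (5.1) with $\mu=1-\theta$ and $L=1+\theta$ such that the sweep from $u^0=0$ satisfies*
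$$E(u^0)-E(u^1)\le\frac{C}{\theta^2\log J}\big(E(u^0)-E(u)\big).$$
*This holds for rule (A), and for rule (C) with $\omega=1$. The constant $C$ is absolute.*

By Proposition 6.1(a), these fluxes satisfy $H(\varepsilon)\le C\varepsilon^{-2}\log(2/\varepsilon)$ uniformly in $J$. So the exponent $2$ is the threshold in Theorem 5.4. The proof builds a Lipschitz function scale by scale, as in the matching lower bound of Ajtai, Komlós and Tusnády [1]. It also uses an escape estimate of Dvoretzky–Erdős type [7].

*Proof.* Regard $\Omega$ as a probability space with Rademacher functions $r_1,\dots,r_J$. Put $P=2^K$, and for $1\le t\le P$ let
$$Y_t=\sum_{s\le t}(r_{5s-4},r_{5s-3},r_{5s-2},r_{5s-1})\in\mathbb Z^4,\qquad\epsilon_t=r_{5t}.$$
The signs $\epsilon_t$ are independent of the random walk $Y$.

*Step 1: good times.* Let $\lambda=c_0K^{-1/2}$, with $c_0\in(0,1)$ a small absolute constant. Call $t$ *good* if
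$$|Y_t-Y_s|\ge\lambda|t-s|^{1/2}\quad\text{for all }1\le s\le P\text{ with }|t-s|\ge\lambda^{-2}.$$
We claim that each $t$ is good with probability at least $\frac12$.

Consider the walk extended to all times. Let $q\ge\lambda^{-2}$ and $\varrho=\lambda\sqrt{2q}\ge1$. Each coordinate of $Y_s$ has point masses at most $Cs^{-1/2}$. Hence the expected number of times $s\in[q,4q]$ with $|Y_s|\le5\varrho$ is at most $C\varrho^4/q$.

Suppose that $|Y_s|\le\varrho$ for some $s\in[q,2q]$. By the strong Markov property and Chebyshev's inequality, the conditional expectation of that number is then at least $\frac34\varrho^2$. This event therefore has probability at most $C\varrho^2/q\le C\lambda^2$.

Apply this to the forward and backward increments from time $t$, with $q=2^j\lambda^{-2}\le P$. The probability that $t$ is not good is at most $C(K+1)\lambda^2\le\frac12$. Let $\mathcal G$ be the set of good times. It depends only on $Y$.

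*Step 2: a Lipschitz function correlated with the signs.* For each dyadic interval $I\subset(0,P]$ of length at least $2$, put $\Lambda_I(t)=|I|^{-1/2}\operatorname{dist}(t,\mathbb R\setminus I)$. Define
$$y(t)=\sum_I\operatorname{sign}\Big(\sum_{s\in\mathcal G}\epsilon_s\Lambda_I(s)\Big)\Lambda_I(t).$$
The intervals of length $2^k$ contribute at most $\min\{2^{k/2},2^{-k/2}|t-s|\}$ to $|y(t)-y(s)|$. Thus $y(0)=0$ and $|y(t)-y(s)|\le7|t-s|^{1/2}$.

By Khintchine's inequality conditional on $Y$, and Step 1,
$$\mathbb E\Big|\sum_{t\in\mathcal G}\epsilon_t\Lambda_I(t)\Big|\ge c\,\frac{\mathbb E\sum_{t\in\mathcal G}\Lambda_I(t)^2}{\big(\sum_t\Lambda_I(t)^2\big)^{1/2}}\ge c|I|.$$
Summing over $I$ gives $\mathbb E\sum_{t\in\mathcal G}\epsilon_ty(t)\ge cPK$.

For $z\in\mathbb R^4$ set
$$\phi_0(z)=\min_{s\in\mathcal G}\Big(\frac\lambda7y(s)+|z-Y_s|\Big),$$
with $\phi_0=0$ if $\mathcal G$ is empty. This function is 1-Lipschitz. For good $t$ and all $s$ we have $\lambda|t-s|^{1/2}\le|Y_t-Y_s|+1$. Hence $|\phi_0(Y_t)-\frac\lambda7y(t)|\le1$ for $t\in\mathcal G$.

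Given $Y$, the function $\phi_0$ does not depend on the signs at times outside $\mathcal G$. Those times therefore contribute zero to $\mathbb E\sum_t\epsilon_t\phi_0(Y_t)$. Finally, $|\phi_0(0)|\le\sqrt P+\max_s|Y_s|$, so Doob's inequality gives $\mathbb E|\phi_0(0)\sum_t\epsilon_t|\le CP$.

The function $\phi=\phi_0-\phi_0(0)$ depends on $x$ through $r_1,\dots,r_J$. For large $K$ it satisfies

$$\int_0^1\sum_t\epsilon_t\,\phi(x,Y_t)\,dx\ge c\lambda PK-CP\ge cP\sqrt K.\tag{6.1}$$

*Step 3: the energy.* Fix a smooth, compactly supported probability density $\chi$ on $\mathbb R^4$. For $(z,s)\in\mathbb R^4\times\mathbb R$ put
$$\Psi(x,z,s)=s\int\phi(x,z+s\zeta)\,\chi(\zeta)\,d\zeta .$$
For $s\ne0$, the first derivatives of the integral in $(z,s)$ are bounded by $C$, and its second derivatives by $C/|s|$. Hence $D\Psi$ is Lipschitz on $\mathbb R^5$ with an absolute constant $C_1$. With $\mathbf e_j$ the coordinate vectors,
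$$\Psi(x,z,0)=0,\qquad D\Psi(x,z,0)=\phi(x,z)\,\mathbf e_5.$$
Let $\vartheta=\theta/C_1$ and $\Phi=\frac12|\xi|^2+\vartheta\Psi$. This gives the stated $\mu$ and $L$.

Put $b_\ell=\mathbf e_{\ell\bmod5}$ if $5\nmid\ell$, and $b_\ell=0$ otherwise. Let $g_\ell=\sum_{k\le\ell}r_kb_k$, viewed in $\mathbb R^4\times\{0\}$, so that $g_{5t-1}=(Y_t,0)$. Define $\langle f,w\rangle=\int\mathfrak f\cdot w'$, where
$$\mathfrak f=g_J+\vartheta\sum_{\ell=1}^J(\Pi_\ell-\Pi_{\ell-1})\phi(\cdot,g_{\ell-1})\,\mathbf e_5 .$$

*Step 4: the sweep.* Suppose that the iterate has derivative $g_{\ell-1}$ on entering level $\ell$. The subspaces of this level have disjoint supports, so their corrections do not interact. The derivatives of their search directions sum to
$$-(\Pi_\ell-\Pi_{\ell-1})\big[g_{\ell-1}+\vartheta\phi(\cdot,g_{\ell-1})\mathbf e_5-\mathfrak f\big]=r_\ell b_\ell.$$
Along these directions the fifth component stays zero. The energy there equals $\frac12\|v'\|^2-(g_J,v')$, so the exact step is $1$. By induction $(u^1)'=g_J$, and
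$$E(u^0)-E(u^1)=\tfrac12\|g_J\|^2=2P.$$

On the other hand, $E'(0)=-f$. Take $w'=\sum_t\epsilon_t\mathbf e_5$. Then $\|w'\|^2=P$, and (6.1) gives $\langle f,w\rangle\ge c\vartheta P\sqrt K$. Minimizing the quadratic upper bound for $E$ along $w$,
$$E(u^0)-E(u)\ge\frac{\langle f,w\rangle^2}{2LP}\ge c\,\theta^2PK.$$
Comparing the last two displays proves the theorem. ∎

This counterexample is a system with a hierarchical basis. We do not know whether (EN) can be dropped for scalar problems in two or three dimensions with the full nodal decomposition.

## References

1. M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, *Combinatorica* 4 (1984), 259–264.
2. F. Bornemann and H. Yserentant, A basic norm equivalence for the theory of multilevel methods, *Numer. Math.* 64 (1993), 455–476.
3. A. Brandt, Multi-level adaptive solutions to boundary-value problems, *Math. Comp.* 31 (1977), 333–390.
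4. L. Chen, X. Hu and S. M. Wise, Convergence analysis of the fast subspace descent methods for convex optimization problems, arXiv:1810.04116; *Math. Comp.* 89 (2020).
5. L. Chen, X. Hu and H. Wu, Randomized fast subspace descent methods, arXiv:2006.06589.
6. R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, *J. Funct. Anal.* 1 (1967), 290–330.
7. A. Dvoretzky and P. Erdős, Some problems on random walk in space, *Proc. Second Berkeley Symposium* (1951), 353–367.
8. M. Griebel and P. Oswald, On the abstract theory of additive and multiplicative Schwarz algorithms, *Numer. Math.* 70 (1995), 163–180.
9. W. Hackbusch, *Multi-Grid Methods and Applications*, Springer, 1985.
10. B. Jiang, J. Park and J. Xu, Randomized subspace correction methods for convex optimization, arXiv:2507.01415.
11. A. N. Kolmogorov and V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14 (1959), 3–86.
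12. D. Lépingle, La variation d'ordre p des semi-martingales, *Z. Wahrsch. Verw. Gebiete* 36 (1976), 295–316.
13. X. Li and R. Sun, Tight complexity of randomly permuted coordinate descent, arXiv:2612.09654.
14. A. Neyman, The maximal variation of martingales of probabilities and repeated games with incomplete information, arXiv:1208.3164.
15. P. Oswald, *Multilevel Finite Element Approximation*, Teubner, 1994.
16. J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.
17. A. Reusken, Convergence of the multilevel full approximation scheme including the V-cycle, *Numer. Math.* 53 (1988), 663–686.
18. X.-C. Tai and J. Xu, Global and uniform convergence of subspace correction methods for some convex optimization problems, *Math. Comp.* 71 (2002), 105–124.
19. J. Xu, Iterative methods by space decomposition and subspace correction, *SIAM Rev.* 34 (1992), 581–613.
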